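\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sH}{\mathcal{H}}
\newcommand{\sJ}{\mathcal{J}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\sW}{\mathcal{W}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sY}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\begin{document}

\title{Computability of the Feedback Capacity for a Fixed Connected Automaton: A Dichotomy with an Undecidable Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A unifilar finite state channel is specified by a channel law and by an automaton that updates the state. Grigorescu, Boche, Schaefer, and Poor constructed an automaton for which the feedback capacity is not a computable function of the channel law. This paper determines which automata behave in this way, assuming that the automaton is connected and that both terminals know the initial state. It is shown that the feedback capacity is computable for all initial states if and only if there is no channel law for which it depends on the initial state. More precisely, the infimum of the worst-case errors of computable approximations is half of the largest such dependence. For two states, this quantity is given in closed form by matching numbers and fractional packing numbers, so that computability can be decided in polynomial time. In general, however, no algorithm decides from the transition table whether the feedback capacity is computable. This holds for seven states with unrestricted alphabets, and for binary alphabets with an unrestricted number of states.
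\end{abstract}

\section{Introduction}
\label{sec:intro}

Finite state channels (FSCs) are the standard discrete model for transmission with memory \cite{gallager}. A unifilar FSC consists of two objects. The first is a channel law $W$, which gives the distribution of the output for each input and state. The second is an automaton $f$, which computes the next state from the state, the input, and the output. The automaton describes a mechanism, such as a shift register or a buffer, and is often known exactly. The law describes the noise and changes with the operating conditions.

The capacity of a discrete memoryless channel (DMC) can be computed by the algorithms of \cite{arimoto,blahut}, and it is not changed by feedback \cite{shannon56}. For FSCs with feedback, multi-letter bounds were obtained in \cite{pwg}. For strongly connected unifilar FSCs, a limit formula and a dynamic program were given in \cite{trapdoor}, and single-letter upper bounds in \cite{spp}.

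There are also negative results. In \cite{elkouss}, probabilistic automata were used to show that the capacity of FSCs without feedback cannot be approximated by an algorithm. In \cite{bsp}, non-computability as a function of real parameters was shown for binary alphabets and two states. Grigorescu, Boche, Schaefer, and Poor \cite{gbsp} proved the corresponding result for unifilar FSCs with feedback, and concluded that achievability and converse cannot both be computable. Undecidability of the exact comparison between a threshold and the feedback capacity of a given rational unifilar FSC is the subject of \cite{majumdar}.

The work \cite{gbsp} closes by asking how restrictions of the channel class affect computability. Its proof suggests one particular restriction. Although $f$ is an argument of the capacity function there, the proof keeps one specially designed $f$ fixed and varies only $W$. We therefore ask \emph{for which automata $f$ the feedback capacity is a computable function of $W$}.

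We answer this for connected automata, with the initial state known to both terminals. Let $\Delta(f)$ be the largest difference between the capacities of two initial states that any law $W$ can produce. If $\Delta(f)=0$, the capacity is a computable continuous function. If $\Delta(f)>0$, it is not Banach-Mazur computable for some initial state, and the infimum of the worst-case errors of computable approximations is exactly $\Delta(f)/2$. In the second case, the converse is always non-computable for some initial state.

For two states, we express $\Delta(f)$ through maximum matchings and Shannon's linear program for the zero-error feedback capacity. For the binary automaton of \cite{gbsp}, no algorithm has a smaller worst-case error than the constant guess $1/2$. The automaton of the trapdoor channel differs from it in a single table entry, and its capacity function is computable. Finally, we show that the dividing line is undecidable, already for seven states and also for binary alphabets. Whether the theorem of \cite{gbsp} holds for a given automaton is thus itself beyond the reach of algorithms.

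We borrow several ideas. Comparing two initial states, and encoding the halting problem in a small perturbation of $W$, are taken from \cite{bsp,gbsp}. As in \cite{elkouss}, our undecidability proof starts from probabilistic automata, for which we use a theorem of Rote \cite{rote}. In contrast to \cite{elkouss,majumdar}, an instance of our problem contains no probabilities at all, and the reduction has to control all channel laws at once. We do not use the results of these two papers.

Section \ref{sec:prelim} recalls facts about DMCs, and Section \ref{sec:fsc} derives the capacity bounds that we need. Section \ref{sec:problem} states our questions, and Section \ref{sec:framework} fixes the notions of computability. The dichotomy is proved in Section \ref{sec:analysis}, the two-state formula in Section \ref{sec:two}, and the undecidability result in Section \ref{sec:undec}. Section \ref{sec:conclusion} concludes.

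\subsection*{Notation}
Logarithms are binary; $D(\cdot\|\cdot)$ is the relative entropy and $H_2$ the binary entropy; $\one(\cdot)$ is the indicator function; $\delta_a$ is the point mass at $a$. All alphabets are finite and nonempty.

\section{Preliminaries}
\label{sec:prelim}

Consider a DMC $u\mapsto P_u$ with input $U\sim p$, output $Y$, and output distribution $P$. For every distribution $Q$ whose support contains that of $P$,
\begin{equation}
\label{eq:dual}
\E\,D(P_U\|Q)=I(U;Y)+D(P\|Q).
\end{equation}
Hence the capacity is at most $\max_uD(P_u\|Q)$ for every $Q$. Equality holds when $Q$ is the output distribution of an optimal input \cite[Theorem 4.5.1]{gallager}.

We also use Shannon's random coding bound \cite{shannon57}. For every $L\geq1$ and $\gamma>0$, there is a code for a single channel use, with $L$ codewords in the support of $p$, whose average error probability is at most
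\begin{equation}
\label{eq:shannon}
\Pr\Big(\log\frac{P_U(Y)}{P(Y)}\leq\log L+\gamma\Big)+2^{-\gamma}.
\end{equation}

The following bound, familiar from zero-error theory, depends only on the support of the channel.

\begin{lem}
\label{lem:count}
If $p(\{u:P_u(y)>0\})\leq\theta$ for every output $y$, then $I(U;Y)\geq-\log\theta$.
\end{lem}
\begin{proof}
By Jensen's inequality,
\begin{equation*}
I(U;Y)\geq-\log\E\frac{P(Y)}{P_U(Y)}=-\log\sum_yP(y)\,p(\{u:P_u(y)>0\})\geq-\log\theta.\qedhere
\end{equation*}
\end{proof}

\section{Unifilar Channels with Feedback}
\label{sec:fsc}

\subsection{Basic Definitions}

Let $\sX$, $\sY$, and $\sS$ be the sets of inputs, outputs, and states. An \emph{automaton} is a map $f\colon\sS\times\sX\times\sY\to\sS$. A \emph{law} is a conditional distribution $W(y|x,s)$, and $\sW$ is the compact set of all laws.

A \emph{strategy} of length $n$ is a tuple $u$ of maps $u_t\colon\sY^{t-1}\to\sX$, $1\leq t\leq n$. From the initial state $s_0=s$, it produces the output distribution
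\begin{equation*}
P_{s,u}(y^n)=\prod_{t=1}^nW(y_t|x_t,s_{t-1}),\qquad x_t=u_t(y^{t-1}),\quad s_t=f(s_{t-1},x_t,y_t).
\end{equation*}
A feedback code consists of one strategy per message and a decoder. Throughout, \emph{both terminals know the initial state}, so the code may depend on $s$. The feedback capacity $C(W,s)$ is the supremum of the rates for which the average error probability can be made to vanish as $n\to\infty$. It is written $C_{FB}(\{W,f,s\})$ in \cite{gbsp}. We put
\begin{equation*}
C_{\min}(W)=\min_sC(W,s),\qquad C_{\max}(W)=\max_sC(W,s).
\end{equation*}

We need channels that are not strongly connected. To describe them, we use the end components of the theory of Markov decision processes \cite{dealfaro}.

\begin{defn}
Let $K\subseteq\sS\times\sX$ be nonempty, and let $\sS_K$ be its projection to $\sS$. The \emph{graph} of $K$ under $W$ has an edge $s\to f(s,x,y)$ whenever $(s,x)\in K$ and $W(y|x,s)>0$. The set $K$ is \emph{closed} if all these edges end in $\sS_K$. A closed set whose graph is strongly connected is a \emph{component}. A component of the form $T\times\sX$ is \emph{terminal}.
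\end{defn}

Let $K$ be closed and $s\in\sS_K$. A strategy is \emph{$K$-admissible} from $s$ if almost surely all its pairs $(s_{t-1},x_t)$ lie in $K$. Let $C^K(W,s)\leq C(W,s)$ be the feedback capacity when only such strategies are allowed. Let $V_n^K(W,s)$ be the capacity of the DMC $u\mapsto P_{s,u}$ whose inputs are the $K$-admissible strategies of length $n$. It is nondecreasing in $n$. With $\sigma=\log|\sS|$, define
\begin{equation*}
F_n^K(W)=\frac1n\Big(\min_{s\in\sS_K}V_n^K(W,s)-\sigma\Big),\qquad
G_n^K(W)=\frac1n\Big(\max_{s\in\sS_K}V_n^K(W,s)+\sigma\Big).
\end{equation*}
We omit the superscript when $K=\sS\times\sX$, and the argument $W$ when it is fixed.

\subsection{Capacity Bounds}

The next two lemmas adapt standard arguments. Bounds with the correction $\sigma/n$ go back to \cite{gallager,pwg}, and steering the state is used in \cite{trapdoor}.

\begin{lem}
\label{lem:bounds}
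For every closed $K$, $s\in\sS_K$, and $n\geq1$,
\begin{equation*}
F_n^K\leq C^K(s)\leq\liminf_{N\to\infty}\frac{V_N^K(s)}N\leq\limsup_{N\to\infty}\frac{V_N^K(s)}N\leq G_n^K.
\end{equation*}
\end{lem}
\begin{proof}
The second inequality follows from Fano's inequality. For $r\in\sS_K$, let $p_r$ attain $V_n^K(r)$, and let $Q_r$ be its output distribution. Let $Q$ be the average of the $Q_r$. Since $Q\geq Q_r/|\sS|$,
\begin{equation}
\label{eq:block}
D(P_{r,u}\|Q)\leq nG_n^K
\end{equation}
for all $r\in\sS_K$ and all $u$ of length $n$ that are $K$-admissible from $r$. Split an admissible strategy $u$ of length $kn$ into $k$ blocks. After every past of positive probability, \eqref{eq:block} applies to the next block. The chain rule gives $D(P_{s,u}\|Q^{\otimes k})\leq knG_n^K$. Thus $V_{kn}^K(s)\leq knG_n^K$, and monotonicity gives the last inequality.

For the first inequality, draw independent strategies $U_{i,r}\sim p_r$ for $1\leq i\leq k$ and $r\in\sS_K$. Let $U$ be the strategy that plays $U_{i,r_i}$ in block $i$, where $r_i$ is the state at the start of this block. For output blocks $\mathbf y=(\mathbf y_1,\dots,\mathbf y_k)$ we have $P_{s,U}(\mathbf y)\leq\prod_i\sum_rP_{r,U_{i,r}}(\mathbf y_i)$. Taking expectations shows that the output distribution is at most $|\sS|^kQ^{\otimes k}$. The logarithmic ratio in \eqref{eq:shannon} is therefore at least
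\begin{equation*}
\sum_{i=1}^k(Z_i-\sigma),\qquad Z_i=\log\frac{P_{r_i,U_{i,r_i}}(\mathbf Y_i)}{Q(\mathbf Y_i)}.
\end{equation*}
Almost surely, the $Z_i$ lie in a fixed finite subset of $\R$. By \eqref{eq:dual}, the mean of $Z_i$ given the strategies and outputs of the earlier blocks is at least $V_n^K(r_i)\geq nF_n^K+\sigma$. By Chebyshev's inequality for bounded martingale differences, the sum exceeds $kn(F_n^K-\epsilon)$ with probability tending to one, for every $\epsilon>0$. Now apply \eqref{eq:shannon} with $\gamma=\sqrt k$, and pad the codes to obtain the remaining blocklengths.
\end{proof}

\begin{lem}
\label{lem:steer}
Let $K$ be closed, and let $R\subseteq\sS_K$ be reachable from every state of $\sS_K$ in the graph of $K$. Then $C^K(s)\geq\min_{r\in R}C^K(r)$ for all $s\in\sS_K$. Moreover, for every $\eta\in(0,1)$ there is a $\tau$ such that
\begin{equation*}
V_{n+\tau}^K(s)\geq(1-\eta)\min_{r\in R}V_n^K(r)\qquad\text{for all $n\geq1$ and $s\in\sS_K$.}
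\end{equation*}
\end{lem}
\begin{proof}
In each state outside $R$, send an input in $K$ belonging to the first edge of a shortest path to $R$. Then $R$ is hit almost surely. This rule does not depend on the message, so the decoder can follow the state. It knows the hitting time and the state $r$ that is hit.

For the first claim, allow $\lceil\sqrt n\,\rceil$ steps for this phase and then use a code of length $n$ for $r$. For the second, choose $\tau$ so that $R$ is hit within $\tau$ steps with probability at least $1-\eta$, and then use a random strategy attaining $V_n^K(r)$. Unused steps are filled with admissible inputs.
\end{proof}

We can now identify the limits of the bounds for every law.

\begin{lem}
\label{lem:limits}
For every $f$ and $W$, the following hold.
\begin{enumerate}
\item[(a)] If $K$ is a component, then $C^K(W,s)$ has the same value $c(W,K)$ for all $s\in\sS_K$. The sequences $V_n^K(s)/n$, $F_n^K$, and $G_n^K$ converge to this value.
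\item[(b)] $\lim_nF_n=C_{\min}=\min\{c(W,K):K\text{ is a terminal component}\}$.
\item[(c)] $\lim_nG_n=C_{\max}=\max\{c(W,K):K\text{ is a component}\}$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Lemma \ref{lem:steer} applies to every singleton $R\subseteq\sS_K$. Hence $C^K(s)$ is a constant $c$, and by Lemma \ref{lem:bounds},
\begin{equation*}
c\geq F_{n+\tau}^K\geq\frac{(1-\eta)(nG_n^K-\sigma)-\sigma}{n+\tau}.
\end{equation*}
Letting $n\to\infty$ and then $\eta\to0$ gives $\limsup_nG_n^K\leq c$. Since $\liminf_nV_n^K(s)/n\geq c$ for every $s$, all three sequences converge to $c$.

(b) Let $c_0$ be the minimum on the right. From a state of a terminal component, every strategy is admissible for this component. Thus $F_n\leq C_{\min}\leq c_0$. From every state, some terminal component is reachable. Lemma \ref{lem:steer}, with $R$ the set of all states of terminal components, and part (a) give $\liminf_nF_n\geq c_0$.

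(c) Let $c_1$ be the maximum on the right. Then $G_n\geq C_{\max}\geq c_1$, so it suffices to show $\limsup_NV_N(s)/N\leq c_1$ for every $s$. Let $K^*$ be the union of all components. The union of two components with a common state is a component. Hence $K^*$ is a union of components with disjoint state sets. It is closed, and $G_n^{K^*}\to c_1$ by (a).

Let $\rho_N$ be the largest expected fraction of the first $N$ steps with $(s_{t-1},x_t)\notin K^*$, over all initial states and strategies. We claim that $\rho_N\to0$. Otherwise, along a subsequence, the expected frequencies of the pairs converge to a distribution $\mu$ with $\mu(K^*)<1$. The numbers of arrivals at and departures from a state differ by at most one, so
\begin{equation*}
\sum_x\mu(s',x)=\sum_{s,x,y}\mu(s,x)W(y|x,s)\one(f(s,x,y)=s')\qquad\text{for all }s'.
\end{equation*}
Thus the state marginal of $\mu$ is stationary for the Markov chain that draws its inputs from $\mu(x|s)$. Its support is a union of recurrent classes. The support of $\mu$ is then a union of components, which contradicts $\mu(K^*)<1$.

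Fix $n$, take $Q$ as in \eqref{eq:block} for $K^*$, and let $Q'$ be the average of $Q$ and the uniform distribution on $\sY^n$. Consider any strategy $u$ of length $kn$. Given the past, call a block \emph{good} if it starts in $\sS_{K^*}$ and the strategy played in it is $K^*$-admissible. The conditional divergence of a block from $Q'$ is at most $nG_n^{K^*}+1$ if it is good, and at most $n\log|\sY|+1$ in any case.

Let $w$ be the smallest positive entry of $W$. A block that is not good uses a pair outside $K^*$ with conditional probability at least $w^n$. The expected number of such blocks is therefore at most $w^{-n}kn\rho_{kn}=o(k)$, uniformly in $u$. The chain rule for $D(P_{s,u}\|(Q')^{\otimes k})$ now gives $\limsup_NV_N(s)/N\leq G_n^{K^*}+1/n$. Let $n\to\infty$.
\end{proof}

\section{Problem Formulation}
\label{sec:problem}

\begin{defn}
An automaton is \emph{connected} if for all $s,s'\in\sS$ some sequence of input-output pairs leads from $s$ to $s'$.
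\end{defn}

These are exactly the automata that give a strongly connected channel for at least one law. We place no restriction on the law, so the channel itself may decompose. The algorithm sought in \cite{gbsp} has to work for all automata. We allow a separate algorithm for each.

\smallskip
{\bf Question 1:} \emph{For which connected automata is there an algorithm that computes $C(W,s)$ from $W$ and $s$? For the other connected automata, how well can an algorithm approximate it?}
\smallskip

An automaton is a finite table, so one may hope to read the answer off this table.

\smallskip
{\bf Question 2:} \emph{Is there an explicit criterion for connected automata with two states?}

\smallskip
{\bf Question 3:} \emph{Is there an algorithm that receives a connected automaton and decides whether its feedback capacity is computable?}

\section{Computability Framework}
\label{sec:framework}

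We use the same notions as \cite{gbsp}; see \cite{pourel} for background. A sequence of reals $(a_k)$ is \emph{computable} if an algorithm, given $k$ and $n$, outputs a rational within $2^{-n}$ of $a_k$. Computable laws and computable sequences of laws are defined entrywise. The set of computable laws is denoted by $\sW_c$.

\begin{defn}
A function $h\colon\sW_c\to\R$ is \emph{Banach-Mazur computable} if it takes computable sequences to computable sequences. A function on $\sW$ is \emph{computable continuous} if it has this property and a computable modulus of uniform continuity.
\end{defn}

Borel-Turing computability, which asks for an algorithm transforming descriptions of $W$ into descriptions of $h(W)$, lies between these two notions. Computable continuous functions are effectively closed under composition, finite maxima and minima, maximization of some variables over a product of simplices, and uniform limits with computable error bounds. Since $V_n(W,s)$ is the maximum over a simplex of an expression built from polynomials and $t\log t$, the functions $F_n$ and $G_n$ are computable continuous, uniformly in $n$ and $f$.

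\begin{defn}
An automaton is \emph{tame} if $C(\cdot,s)$ is Banach-Mazur computable for every $s\in\sS$.
\end{defn}

\section{Computability Analysis for a Fixed Automaton}
\label{sec:analysis}

In this section, we answer Question 1. The relevant quantity is
\begin{equation*}
\Delta(f)=\sup_{W\in\sW}\big(C_{\max}(W)-C_{\min}(W)\big).
\end{equation*}

\begin{defn}
A nonempty set $T\subseteq\sS$ is a \emph{trap} if for all $s\in T$ and $x\in\sX$ there is a $y$ with $f(s,x,y)\in T$. For a trap $T$ and a set $R\subseteq\sS$, let
\begin{align*}
m(T)&=\inf\{C(W,s):W\in\sW,\ s\in T,\ T\times\sX\text{ is closed under }W\},\\
M(R)&=\sup\{c(W,K):W\in\sW,\ K\text{ is a component under }W,\ \sS_K\subseteq R\},
\end{align*}
where the supremum of the empty set is $0$.
\end{defn}

Thus a trap is a set in which some law can confine the encoder. The number $m(T)$ is the worst capacity under such a confinement, and $M(R)$ is the best rate that can be sustained inside $R$.

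\begin{thm}
\label{thm:main}
Let $f$ be a connected automaton.
\begin{enumerate}
\item[(a)] $\Delta(f)=\max_T\big(M(\sS\setminus T)-m(T)\big)$, where $T$ ranges over all traps.
\item[(b)] There is an algorithm that, given $f$, computes $\Delta(f)$ to any prescribed accuracy.
\item[(c)] If $G$ is continuous on $\sW_c$ and $G\geq C(\cdot,s)$ on $\sW_c$ for one state $s$, then $G\geq C_{\max}$ on $\sW_c$.
\item[(d)] With the infimum taken over all families $(h_s)_{s\in\sS}$ of Banach-Mazur computable functions,
\begin{equation*}
\inf_{(h_s)}\ \max_{s\in\sS}\ \sup_{W\in\sW_c}|h_s(W)-C(W,s)|=\frac{\Delta(f)}2.
\end{equation*}
The infimum is unchanged if the $h_s$ are required to be computable continuous.
\end{enumerate}
\end{thm}

This gives the following dichotomy.

\begin{cor}
\label{cor:dich}
For a connected automaton $f$, the following are equivalent.
\begin{enumerate}
\item $f$ is tame.
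\item $C(\cdot,s)$ is computable continuous for every $s$.
\item $C(\cdot,s)$ is continuous for every $s$.
\item For every $s$, some computable sequence of computable continuous upper bounds on $C(\cdot,s)$ converges to it pointwise on $\sW_c$.
\item $\Delta(f)=0$, that is, for no law does the capacity depend on the initial state.
\item $M(\sS\setminus T)\leq m(T)$ for every trap $T$.
\end{enumerate}
\end{cor}

In particular, a tight computable converse for all initial states already makes the capacity computable.

\begin{proof}[Proof of Theorem \ref{thm:main} and Corollary \ref{cor:dich}]
We proceed as follows.
\begin{itemize}
\item We obtain (a) by combining laws on disjoint sets of states.
\item We approximate $\Delta(f)$ from above by compactness and from below by rational laws.
\item We show that an arbitrarily small perturbation of $W$ makes the rate $C_{\max}(W)$ available from every state. This gives (c) and the lower bound in (d).
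\end{itemize}

\textbf{Step I: Traps.} The set $\sS$ is a trap with $M(\emptyset)=m(\sS)=0$, so the maximum in (a) is nonnegative. Suppose that $C_{\min}(W)<C_{\max}(W)$. By Lemma \ref{lem:limits}, choose a terminal component $T\times\sX$ of value $C_{\min}(W)$ and a component $K$ of value $C_{\max}(W)$. A state $s\in T\cap\sS_K$ would give $c(W,K)\leq C(W,s)=C_{\min}(W)$. Hence $\sS_K\subseteq\sS\setminus T$. Since $T$ is a trap, $C_{\max}(W)-C_{\min}(W)\leq M(\sS\setminus T)-m(T)$.

Conversely, let $T\times\sX$ be closed under $W'$, let $s\in T$, and let $K$ be a component under $W''$ with $\sS_K\cap T=\emptyset$. Let $W$ agree with $W'$ at the states of $T$ and with $W''$ elsewhere. Then $C(W,s)=C(W',s)$ and $c(W,K)=c(W'',K)$, so $\Delta(f)\geq c(W'',K)-C(W',s)$. If there is no such $K$ for any $W''$, then $M(\sS\setminus T)-m(T)\leq0$. This proves (a).

\textbf{Step II: Approximation from above.} Put
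\begin{equation*}
\hat F_n=\max_{k\leq n}F_k,\qquad\hat G_n=\min_{k\leq n}G_k,\qquad\Delta_n=\max_{W\in\sW}\big(\hat G_n(W)-\hat F_n(W)\big).
\end{equation*}
By Lemmas \ref{lem:bounds} and \ref{lem:limits}, $\hat F_n\uparrow C_{\min}$ and $\hat G_n\downarrow C_{\max}$ pointwise. The computable sequence $\Delta_n$ thus decreases to some $\gamma\geq\Delta(f)$. The sets $\{W:\hat G_n(W)-\hat F_n(W)\geq\gamma\}$ are nonempty, compact, and nested. At a common point we have $C_{\max}-C_{\min}\geq\gamma$. Hence $\Delta_n\downarrow\Delta(f)$. Moreover,
\begin{equation}
\label{eq:mid}
\Big|\frac{\hat F_n(W)+\hat G_n(W)}2-C(W,s)\Big|\leq\frac{\Delta_n}2\qquad\text{for all $W$ and $s$.}
\end{equation}
This proves ``$\leq$'' in (d), with computable continuous functions.

\textbf{Step III: Approximation from below.} Laws with the same support have the same components and admissible strategies. On the set of laws with a given support, $F_n^K$ and $G_n^K$ are continuous. So is
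\begin{equation}
\label{eq:sandwich}
c(W,K)=\sup_nF_n^K(W)=\inf_nG_n^K(W),
\end{equation}
being both lower and upper semicontinuous. By Lemma \ref{lem:limits}, $C_{\min}$ and $C_{\max}$ are continuous on this set, in which the rational laws are dense. Therefore
\begin{equation}
\label{eq:rational}
\Delta(f)=\sup_{W\text{ rational}}\big(C_{\max}(W)-C_{\min}(W)\big).
\end{equation}
For a law given by rational entries, we can list the components and compute their values from \eqref{eq:sandwich}. Enumerating these laws approximates $\Delta(f)$ from below. Together with Step II, this proves (b).

\textbf{Step IV: Perturbation.} Given $W$, choose a component $K$ with $c(W,K)=C_{\max}(W)$. For $\lambda\in[0,1]$, let
\begin{equation*}
W_\lambda(y|x,s)=\begin{cases}W(y|x,s),&s\in\sS_K,\\(1-\lambda)W(y|x,s)+\lambda/|\sY|,&s\notin\sS_K.\end{cases}
\end{equation*}
Then $K$ is a component under $W_\lambda$ with the same value. Since $f$ is connected, every state has a path to $\sS_K$ in the automaton. All transitions of a shortest such path start outside $\sS_K$, so they have positive probability when $\lambda>0$. Lemma \ref{lem:steer}, applied to $\sS\times\sX$ and $R=\sS_K$, gives
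\begin{equation}
\label{eq:jump}
C(W_\lambda,s)\geq C_{\max}(W)\qquad\text{for all $s$ and all $\lambda>0$.}
\end{equation}
For $W\in\sW_c$ and $G$ as in (c), we get $G(W)=\lim_kG(W_{1/k})\geq C_{\max}(W)$. This proves (c).

Now suppose that Banach-Mazur computable functions $h_s$ have worst-case error $\epsilon<\Delta(f)/2$. By \eqref{eq:rational}, there are a rational law $W$, a state $s$, and a rational $\eta>0$ with $C_{\max}(W)-C(W,s)>2\epsilon+\eta$. By \eqref{eq:jump}, $h_s(W_\lambda)-h_s(W)>\eta$ for all rational $\lambda\in(0,1]$.

As in \cite{gbsp}, let $\lambda_k=2^{-l}$ if the $k$-th Turing machine halts after exactly $l$ steps, and $\lambda_k=0$ if it never halts. Simulating $n$ steps determines $\lambda_k$ within $2^{-n}$, so this sequence is computable. Then $h_s(W_{\lambda_k})-h_s(W)$ is a computable sequence. Its $k$-th term exceeds $\eta$ if the machine halts and is zero otherwise. Evaluating it within $\eta/3$ decides the halting problem. This contradiction proves (d).

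\textbf{Step V: The corollary.} Conditions 5) and 6) are equivalent by (a). Condition 5) implies 2) by \eqref{eq:mid}, and it implies 4) with the bounds $G_n$. Condition 2) implies 1) and 3). Condition 1) implies 5) by (d). Each of 3) and 4) implies 5) by (c) and \eqref{eq:rational}.
\end{proof}

\begin{rem}
If a connected automaton does not depend on $y$, as for intersymbol interference, then $\sS$ is its only trap, so it is tame. Connectedness cannot be dropped from Corollary \ref{cor:dich}. For binary alphabets and $f(s,x,y)=s$ on two states, the capacity is that of a DMC and is computable, although it can depend on $s$.
\end{rem}

\section{Closed-Form Criterion for Two States}
\label{sec:two}

We now answer Question 2. For a state $s$, consider the bipartite graph of its loops,
\begin{equation*}
\Gamma_s=\{(x,y)\in\sX\times\sY:f(s,x,y)=s\}.
\end{equation*}
Let $\nu_s$ be the size of a maximum matching in $\Gamma_s$, and let
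\begin{equation*}
\alpha_s=\sup\Big\{\sum_xw_x:\ w\geq0,\ \sum_{x:(x,y)\in\Gamma_s}w_x\leq1\text{ for all }y\Big\}\in[1,\infty]
\end{equation*}
be its fractional packing number. Note that $\alpha_s<\infty$ if and only if $\{s\}$ is a trap. The zero-error feedback capacity of a DMC with support $\Gamma_s$ equals $\log\alpha_s$ whenever it is positive \cite{shannon56}.

\begin{thm}
\label{thm:two}
For every connected automaton with $\sS=\{0,1\}$,
\begin{equation*}
\Delta(f)=\log\max\Big\{1,\frac{\nu_0}{\alpha_1},\frac{\nu_1}{\alpha_0}\Big\}.
\end{equation*}
Hence $f$ is tame if and only if $\nu_0\leq\alpha_1$ and $\nu_1\leq\alpha_0$. This can be decided in time polynomial in the size of the table of $f$.
\end{thm}

\begin{proof}
We show that for every state $s$ of every automaton,
\begin{equation}
\label{eq:single}
m(\{s\})=\log\alpha_s\quad\text{if }\alpha_s<\infty,\qquad M(\{s\})=\log\max\{1,\nu_s\}.
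\end{equation}
The theorem then follows from Theorem \ref{thm:main}(a), Corollary \ref{cor:dich}, and the polynomial-time algorithms for matching and linear programming. A channel that stays in $s$ is a DMC with support in $\Gamma_s$, and its feedback capacity is its ordinary capacity.

The first identity is classical \cite{shannon56,ahlswede}, and we recall the argument. For an optimal packing $w$, Lemma \ref{lem:count} with $p=w/\alpha_s$ gives $m(\{s\})\geq\log\alpha_s$. By linear programming duality, there is a distribution $Q$ on $\sY$ that gives mass at least $1/\alpha_s$ to the neighborhood of every input. Let $W(\cdot|x,s)$ be $Q$ conditioned on the neighborhood of $x$. Then $D(W(\cdot|x,s)\|Q)\leq\log\alpha_s$ for all $x$, which gives the reverse inequality.

If $\nu_s=0$, no component has the state set $\{s\}$. Let $\nu_s\geq1$. A law that is deterministic along a maximum matching gives a component of value $\log\nu_s$. For the upper bound, K\H{o}nig's theorem provides a vertex cover of $\Gamma_s$ consisting of $\sX_0\subseteq\sX$ and $\sY_0\subseteq\sY$ with $|\sX_0|+|\sY_0|=\nu_s$. Given $W$, put
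\begin{equation*}
Q=\frac1{\nu_s}\Big(\sum_{x\in\sX_0}W(\cdot|x,s)+\sum_{y\in\sY_0}\delta_y\Big).
\end{equation*}
Let $(s,x)$ belong to a component with state set $\{s\}$. Then $x\in\sX_0$, or $W(\cdot|x,s)$ is supported in $\sY_0$. In both cases $W(\cdot|x,s)\leq\nu_sQ$, so $D(W(\cdot|x,s)\|Q)\leq\log\nu_s$.
\end{proof}

\begin{cor}
\label{cor:binary}
Of the $225$ connected automata with $\sX=\sY=\sS=\{0,1\}$, exactly $169$ are tame. For the other $56$, no Banach-Mazur computable approximation has a smaller worst-case error than the constant $1/2$.
\end{cor}
\begin{proof}
Connectedness means that neither $\Gamma_0$ nor $\Gamma_1$ is complete, which leaves $15$ choices for each. We have $\alpha_s=1$ if the two inputs have a common neighbor, and $\alpha_s\geq2$ otherwise. Among the $15$ graphs, six have $\alpha_s=1$, six have $\nu_s=2$, and four have both properties. Hence $36+36-16=56$ automata have $\Delta(f)=1$, and the rest have $\Delta(f)=0$. Apply Theorem \ref{thm:main}(d) and $0\leq C\leq1$.
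\end{proof}

The automaton $f(s,x,y)=s\oplus x\oplus y$ of the trapdoor channel \cite{trapdoor} has $\Gamma_0=\Gamma_1=\{(0,0),(1,1)\}$. It is tame, although the noiseless law makes both of its states absorbing. The binary automaton of \cite{gbsp} is obtained by adding the single loop $(0,1)$ to $\Gamma_1$. This lowers $\alpha_1$ from $2$ to $1$, so that $\Delta(f)=1$.

\begin{rem}
For the binary automaton of \cite{gbsp}, we can say exactly which bound fails. If state $0$ can be left, Lemma \ref{lem:steer} gives $C(W,0)\geq C(W,1)$. Otherwise state $0$ is noiseless and $C(W,0)=1$. Hence $C(\cdot,0)=C_{\max}$ and $C(\cdot,1)=C_{\min}$.

For the initial state $1$, the computable lower bounds $F_n$ are therefore tight, while no sequence of continuous upper bounds is tight by Theorem \ref{thm:main}(c). For the initial state $0$, the computable upper bounds $G_n$ are tight, while no sequence of continuous lower bounds is. To see the latter, let state $1$ always emit $1$, and let state $0$ be a binary symmetric channel with crossover probability $\lambda$. The capacity from state $0$ is $1$ for $\lambda=0$, and it is $0$ for $\lambda>0$ by Lemma \ref{lem:limits}(c).
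\end{rem}

\section{Undecidability of the Classification}
\label{sec:undec}

In this section, we give a negative answer to Question 3. If $\sX$, $\sY$, and $\sS$ are all fixed, there are only finitely many automata. We show that fixing the states alone, or the alphabets alone, does not help.

\begin{thm}
\label{thm:undec}
The set of connected automata that are not tame is recursively enumerable but not recursive. Tameness is undecidable in each of the following classes:
\begin{enumerate}
\item[(a)] connected automata with $|\sS|=7$ and arbitrary $\sX$ and $\sY$;
\item[(b)] connected automata with $|\sX|=|\sY|=2$ and arbitrary $\sS$.
\end{enumerate}
\end{thm}

We reduce from the emptiness problem for probabilistic automata, in the following form. Let $\sH=\{1,\dots,6\}$, and write distributions on $\sH$ as row vectors.

\begin{thm}[{\cite[Theorem 2(a)]{rote}}]
\label{thm:rote}
Given rational stochastic $6\times6$ matrices $A_1,\dots,A_4$ and a rational column vector $\varphi\in[0,1]^6$, it is undecidable whether
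\begin{equation*}
\delta_1A_{a_1}\cdots A_{a_l}\,\varphi>\tfrac12
\end{equation*}
for some $l\geq0$ and $a_1,\dots,a_l\in\{1,\dots,4\}$.
\end{thm}

We call an instance \emph{positive} if such a word exists, and \emph{negative} otherwise.

\begin{proof}[Proof of Theorem \ref{thm:undec}]
By Theorem \ref{thm:main}(b), the condition $\Delta(f)>0$ is semidecidable, which gives recursive enumerability. The reduction has four steps.
\begin{itemize}
\item From an instance we build an automaton on $\sH\cup\{*\}$ that is tame if and only if $m(\sH)\geq1$.
\item For a negative instance, we give one random strategy that conveys a bit per use under every law confining the state to $\sH$.
\item For a positive instance, we give one such law whose capacity is less than one.
\item We convert the automaton to binary alphabets.
\end{itemize}

\textbf{Step I: The automaton.} Let $A_0$ be the matrix all of whose rows are $\delta_1$. The encoder will propose next states $z=(z_0,\dots,z_4)\in\sH^5$ and a slack bit $e\in\{0,1\}$. The channel will choose a \emph{challenge} $j$ from a set $\sJ$ of $36$ elements. In the state $q\in\sH$, each challenge has a value $g_j(q,z,e)\in[0,1]$ and a successor, as follows.
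\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|l|c}
challenge $j$ & value $g_j(q,z,e)$ & successor\\\hline
move $a$, for $0\leq a\leq4$ & $\frac12$ & $z_a$\\
test $(a,k)$, for $0\leq a\leq4$, $k\in\sH$ & $\frac12\big(1+\one(z_a=k)-A_a(q,k)\big)$ & $z_0$\\
test $\#$ & $\frac14\big(1+2\varphi(q)+e\big)$ & $z_0$
\end{tabular}
\end{center}
For any joint distribution of $(q,z,e)$ in which $q$ has distribution $\beta$,
\begin{align}
\E g_{(a,k)}=\tfrac12\text{ for all }k&\iff z_a\text{ has distribution }\beta A_a,\label{eq:test1}\\
\E g_{\#}=\tfrac12&\iff\Pr(e=1)=1-2\beta\varphi.\label{eq:test2}
\end{align}

Let $\kappa$ be a common denominator of all values, and put $\mathbb Z_\kappa=\{0,\dots,\kappa-1\}$. The inputs and outputs are
\begin{equation*}
x=(z,e,r)\in\sH^5\times\{0,1\}\times\mathbb Z_\kappa,\qquad y=(j,i,b)\in\sJ\times\mathbb Z_\kappa\times\{0,1\}.
\end{equation*}
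We call $y$ \emph{consistent} with $(q,x)$ if
\begin{equation}
\label{eq:bit}
b=\one\big(((i+r)\bmod\kappa)<\kappa\,g_j(q,z,e)\big).
\end{equation}
The average of the right-hand side over $i$ equals $g_j(q,z,e)$, and so does its average over $r$.

For $q\in\sH$, let $f(q,x,y)$ be the successor of the challenge $j$ if $y$ is consistent, and $*$ otherwise. At $*$, we make two fixed pairs $(x,y)$ and $(x',y')$ with $x\neq x'$ and $y\neq y'$ loops. Every other pair leads from $*$ to the coordinate $z_0$ of its input.

From $*$, the encoder can force any state of $\sH$ regardless of the output. From $q\in\sH$, an input with $z_0=\dots=z_4=q'$ leads to $q'$ or to $*$, and both occur. Hence $f$ is connected, and its only traps are $\sH$ and $\sS$. By \eqref{eq:single}, $M(\{*\})=1$. By Corollary \ref{cor:dich}, $f$ is tame if and only if $m(\sH)\geq1$.

\textbf{Step II: Negative instances.} To each output history $y^t$, assign a distribution $\beta(y^t)$ on $\sH$. The empty history receives $\delta_1$. A move $a$ replaces $\beta$ by $\beta A_a$, and a test replaces it by $\delta_1$. Since the instance is negative, $\beta(y^t)\varphi\leq\frac12$ for all histories.

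For every history $y^{t-1}$ and every $q\in\sH$, draw an input $(z,e,r)$, independently of all others. Its coordinates are independent, with
\begin{equation*}
z_a\sim A_a(q,\cdot),\qquad\Pr(e=1)=1-2\beta(y^{t-1})\varphi,\qquad r\text{ uniform}.
\end{equation*}
Let $U$ be the random strategy that starts in state $1$ and always sends the input drawn for the current history and state. It sends a fixed input in the state $*$. For a fixed $y^t$, let $\mathcal E(y^t)$ be the event, determined by $U$, that all of $y_1,\dots,y_t$ are consistent. We claim that
\begin{equation}
\label{eq:half}
\Pr\big(\mathcal E(y^t)\text{ and }s_t=q\big)=2^{-t}\beta(y^t)(q)\qquad\text{for all }q\in\sH.
\end{equation}

This holds for $t=0$. Assume it for $t-1$ and condition on $\mathcal E(y^{t-1})$. The state then has distribution $\beta=\beta(y^{t-1})$, and the inputs drawn for $y^{t-1}$ are independent of the state and of the conditioning. Let $y_t=(j,i,b)$. By \eqref{eq:test1} and \eqref{eq:test2}, we have $\E g_j=\frac12$. Averaging \eqref{eq:bit} over $r$ shows that $y_t$ is consistent with probability $\frac12$. If $j$ is the move $a$, then $g_j$ is constant, so consistency is independent of the successor $z_a\sim\beta A_a$. If $j$ is a test, the successor is $z_0=1$. This proves \eqref{eq:half}.

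Now let $W$ be any law under which $\sH\times\sX$ is closed. Then $P_{1,U}(y^n)>0$ only on the event $\mathcal E(y^n)$, which has probability $2^{-n}$. Lemma \ref{lem:count} gives $V_n(W,1)\geq n$. By Step I, $\sH\times\sX$ is a component. Hence $C(W,q)\geq1$ for all $q\in\sH$ by Lemma \ref{lem:limits}(a). Thus $m(\sH)\geq1$, and $f$ is tame.

\textbf{Step III: Positive instances.} Prefixing a witness by the letter $0$, we find $a_1,\dots,a_l$ such that
\begin{equation}
\label{eq:witness}
\beta A_{a_1}\cdots A_{a_l}\,\varphi>\tfrac12\qquad\text{for every distribution }\beta.
\end{equation}
Call distributions $\mu_0,\dots,\mu_l$ of $(q,z,e)$ a \emph{chain} if, for $1\leq t\leq l$, the distribution of $q$ under $\mu_t$ is the distribution of $z_{a_t}$ under $\mu_{t-1}$.

No chain satisfies $\E_{\mu_t}g_j=\frac12$ for all $t$ and $j$. Indeed, by \eqref{eq:test1}, its state marginals would satisfy $\beta_t=\beta_{t-1}A_{a_t}$. By \eqref{eq:test2}, we would have $\beta_l\varphi\leq\frac12$, contrary to \eqref{eq:witness}. The chains form a compact set. So there is an $\eta\in(0,\frac12]$ such that every chain satisfies
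\begin{equation}
\label{eq:bias}
\max_{t,j}\big|\E_{\mu_t}g_j-\tfrac12\big|\geq\eta.
\end{equation}

Let $W^*$ be a law that, in each state of $\sH$, draws $(j,i)$ uniformly and appends the consistent bit. Then $\sH\times\sX$ is closed. Start in state $1$ with any random strategy $U$, and let $J_t$ and $B_t$ be the challenge and the bit at time $t$. Each pair $(j,i)$ is independent of $U$ and of all earlier outputs, and hence of the current state and input. Therefore
\begin{equation}
\label{eq:entropy}
I(U;Y^n)\leq H(B^n|J^n)\leq\sum_{t=1}^nH(B_t|J^t).
\end{equation}

Divide time into blocks of length $l+1$, and fix a block. For $0\leq t\leq l$, let $\mu_t$ be the distribution of $(q,z,e)$ at its step $t+1$, given that its first $t$ challenges are the moves $a_1,\dots,a_t$. By the independence just noted, these distributions form a chain. If we condition in addition on the challenge $j$ at step $t+1$, then averaging \eqref{eq:bit} over $i$ shows that the bit at this step is $1$ with probability $\E_{\mu_t}g_j$. The whole conditioning event has probability at least $36^{-(l+1)}$.

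By \eqref{eq:bias}, and since conditioning reduces entropy, each complete block thus contains a term of \eqref{eq:entropy} that is at most $1-\epsilon$, where
\begin{equation*}
\epsilon=36^{-(l+1)}\big(1-H_2(\tfrac12+\eta)\big)>0.
\end{equation*}
All other terms are at most $1$. By Lemma \ref{lem:bounds}, $m(\sH)\leq C(W^*,1)\leq1-\epsilon/(l+1)<1$. Hence $f$ is not tame. Together with Step II and Theorem \ref{thm:rote}, this proves (a).

\textbf{Step IV: Binary alphabets.} Fix surjections $\{0,1\}^d\to\sX$ and $\{0,1\}^{d'}\to\sJ\times\mathbb Z_\kappa$, and let $\ell=d+d'+1$. We define a binary automaton $f'$. Its state set $\sS'$ consists of $\sH$ and three further groups.
\begin{itemize}
\item \emph{Rounds.} Each step of $f$ from $q\in\sH$ becomes a round of $\ell$ steps, whose intermediate states store $q$ and the bits recorded so far. In the first $d$ steps, the input bits are recorded and the output has to be $0$. In the next $d'$ steps, the output bits are recorded and the input is ignored. The recorded bits specify $x$ and $(j,i)$. In the last step, the input is ignored and the output has to be the bit \eqref{eq:bit}. The round then ends in the successor of $j$. Any output that violates these requirements leads at once to $*_0$.
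\item \emph{A ring} $*_0\to*_1\to\dots\to*_{\ell-1}\to*_0$. The pair $(0,0)$ advances along the ring, and at $*_0$ so does the pair $(1,1)$. All other pairs lead to the root of the following tree.
\item \emph{A binary tree} of depth three. The input selects the branch, and the output is ignored. The eight leaves are identified with states of $\sH$ in such a way that all six occur.
\end{itemize}

The automaton $f'$ is connected. We check that every trap $T$ contains $\sH$. If $T$ meets the ring, it contains the root, because sending ones forces the root within two steps. It then contains $\sH$. If $T$ avoids the ring, every sufficiently long path in $T$ reaches $\sH$. From there, a round with $z_0=\dots=z_4=q'$ shows that $q'\in T$, for every $q'\in\sH$.

The only directed cycles of $f'$ that avoid $\sH$ run around the ring. Hence $M(\sS'\setminus T)=0$ if $T$ meets the ring. If $T$ avoids the ring, then $M(\sS'\setminus T)=1/\ell$, since at most two output strings are possible per turn of the ring and the noiseless law allows both. So $f'$ is tame if and only if $m(T)\geq1/\ell$ for every trap $T$ that avoids the ring.

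Let the instance be negative, let $T$ be such a trap, and let $T\times\{0,1\}$ be closed under $W$. From state $1$, all rounds are then completed without a violation. Send the strategy of Step II bit by bit, using fixed preimages, with zeros in the ignored positions. By \eqref{eq:half}, each binary output string of $n$ rounds is possible only for a set of strategies of probability at most $2^{-n}$. Lemma \ref{lem:count} gives $V_{n\ell}(W,1)\geq n$. The state set of a terminal component is a trap and thus contains state $1$. By Lemma \ref{lem:limits}(a) and (b), $C_{\min}(W)\geq1/\ell$. Hence $f'$ is tame.

Let the instance be positive, and let $T$ consist of $\sH$ and the intermediate states of the rounds. Consider the law that emits $d$ zeros, then a fixed preimage of a uniformly chosen $(j,i)$, and then the consistent bit. The preimage can be generated bit by bit, since the state stores its prefix. Under this law, $T\times\{0,1\}$ is closed, and a round is exactly one use of $W^*$. By Step III, $m(T)<1/\ell$. Hence $f'$ is not tame, which proves (b).
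\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We asked which automata make the feedback capacity of a unifilar FSC a computable function of the channel law. For connected automata and a known initial state, the dependence on the initial state exploited in \cite{gbsp} is the only obstruction. Its size $\Delta(f)$ determines how well an algorithm can approximate the capacity. For two states, $\Delta(f)$ has a closed form in terms of matchings and fractional packings. In general, $\Delta(f)$ can be computed to any accuracy, but it is undecidable whether it is zero, both for seven states and for binary alphabets.

We have not determined whether tameness is decidable for connected automata with three to six states. A criterion for automata that are not connected also remains to be found.

\end{document}
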